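# Sharp Rates of Weak Convergence of Randomized Kaczmarz Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Lin and Zhou proved that the randomized Kaczmarz algorithm (RK) with a constant step-size converges weakly in Hilbert spaces. Their rate depends on the regularity indices $s_1$ of the target and $s_2$ of the measurement vector. It stops improving in each index at $1/4$, and they asked whether this saturation is intrinsic. We determine the worst-case weak error up to constant factors for all $s_1,s_2\ge0$. The estimate is sharp jointly in the number $k$ of iterations, the step-size (bounded away from $2$), and the dimension or the polynomial decay of the eigenvalues. For a fixed step-size and unrestricted distributions, the true saturation occurs at $s_1+s_2=1/2$. With decaying eigenvalues it occurs at $1/2$ in each index, and the rate can approach $k^{-2}$. The upper bounds come from one spectral inequality that holds for every distribution and every pair of vectors. We also obtain sharp moment and confidence bounds, and the best step-size for a finite horizon.

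**Keywords:** randomized Kaczmarz algorithm, Hilbert space, weak convergence, saturation, effective dimension

## 1 Introduction

Let $x^0$ be an unknown element of a real separable Hilbert space $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$, observed through

$$y_k=\langle\xi_k,x^0\rangle,\qquad k\ge1, \tag{1}$$

where $\xi_1,\xi_2,\dots$ are independent unit vectors with a common distribution $\rho$. Starting from $x_1=0$, the randomized Kaczmarz algorithm (RK) with step-size $\eta\in(0,2)$ computes

$$x_{k+1}=x_k+\eta(y_k-\langle\xi_k,x_k\rangle)\xi_k. \tag{2}$$

Put $r_{k+1}=x_{k+1}-x^0$, and let $L=\mathbb E_{\xi\sim\rho}[\xi\otimes\xi]$ be the covariance operator, where $(u\otimes v)x=\langle v,x\rangle u$. Our subject is the weak error $\mathbb E[\langle x',r_{k+1}\rangle^2]$ along a fixed measurement vector $x'\in H$.

The iteration is due to Kaczmarz [10]. Strohmer and Vershynin [14] showed that its randomized form converges exponentially in Euclidean spaces, at a speed governed by a condition number. The main theorem of Guo, Lin and Zhou [9, Theorem 2.2] needs no condition number. It states that if $x^0=L^{s_1}g$ and $x'=L^{s_2}g'$ with $s_1,s_2\in(0,1/4]$, then

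$$\mathbb E[\langle x',r_{k+1}\rangle^2]\le C_{\eta,s_1,s_2}\|g\|^2\|g'\|^2k^{-2s_1-2s_2}. \tag{3}$$

Remark 2.11 of [9] asks whether the restriction to $1/4$ belongs to the algorithm or to the proof. This question is our first motivation.

A second motivation comes from online learning. Suppose that $H$ has a reproducing kernel $K$ with $K(u,u)=1$, and that $\xi=K_u$ with $u\sim\mu$. Then (2) is kernel online gradient descent. For $\|\psi\|_{L^2(\mu)}\le1$, the vector $x'$ representing $f\mapsto\int f\psi\,d\mu$ satisfies $\langle x',f\rangle^2\le\langle f,Lf\rangle$, and hence lies in $L^{1/2}(H)$. Integrals and Fourier coefficients of the learned function therefore have $s_2=1/2$, outside the range of (3).

We use the names of [9] for two ways of choosing the step-size.

1. **RK-CS**: $\eta$ is a fixed constant.
2. **RK-FH**: the algorithm stops after $m$ steps, and $\eta$ may depend on $m$.

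Section 2 states the results and compares them with earlier work. Sections 3 and 4 prove the upper and lower bounds. The remaining proofs are in Appendix A.

## 2 Main Results and Discussions

Fix $\delta\in(0,1]$ and assume $0<\eta\le2-\delta$ throughout. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

The operator $L$ is positive semi-definite with trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues. Complete the corresponding eigenvectors to an orthonormal basis $\{\phi_i\}$, with $\lambda_i=0$ for the added vectors. Define

$$t=\eta k,\qquad w_i=1+t\lambda_i,\qquad \mathcal N(t)=1+\sum_i\frac{(t\lambda_i)^2}{(1+t\lambda_i)^4}. \tag{4}$$

The quantity $\mathcal N(t)$ is a localized form of the effective dimension [5]: it mainly counts the eigenvalues of order $1/t$. Each summand is at most $\min\{1,t\lambda_i\}^2$. So for $t\ge1$ and $0<s_*\le 1$,

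$$\mathcal N(t)\le1+\min\{\dim H,t\},\qquad \mathcal N(t)\lesssim t^{s_*}\ \text{ if }\lambda_i\lesssim i^{-1/s_*}. \tag{5}$$

**Analysis for general constant step-sizes.** The first theorem makes no regularity assumption.

**Theorem 2.1.** *Let $x^0,x'\in H$, and write $\alpha_i=\langle x^0,\phi_i\rangle^2$ and $\beta_j=\langle x',\phi_j\rangle^2$. For every $\rho$, $k\ge1$ and $M\ge1$,*

$$\mathbb E[\langle x',r_{k+1}\rangle^2]\le\langle x',(I-\eta L)^kx^0\rangle^2+C\sum_{i,j}\frac{\alpha_i\beta_j}{w_iw_j}\left(\frac{\eta}{\min\{w_i,w_j\}^M}+\eta^2\min\{w_i,w_j,\mathcal N(t)\}\right), \tag{6}$$

*where $C$ depends only on $\delta$ and $M$.*

The first term in (6) is the squared mean (compare Steinerberger [13]), so the sum bounds the variance. To prove it, we split each step into its mean and a fluctuation. The first and last fluctuations cut the $k$ steps into three periods, one of which must be long. A long outer period produces the term of order $\eta$. A long middle period produces the term of order $\eta^2$, and the minimum arises from comparing the two outer periods with each other and with $k/\mathcal N(t)$.

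For $s_1,s_2\ge0$ and $p\ge2$, with the convention $L^0=I$, define

$$\mathcal E_p(\rho)=\sup\left\{\mathbb E|\langle x',r_{k+1}\rangle|^p:\ x^0=L^{s_1}g,\ x'=L^{s_2}g',\ \|g\|,\|g'\|\le1\right\}.$$

Put $\gamma_p=\min\{ps_1,1\}+\min\{ps_2,1\}$, write $z_+=\max\{z,0\}$, and set

$$R(N)=t^{-2s_1-2s_2}+\eta\,t^{-1-2\min\{s_1,s_2\}}+\eta^2t^{-\gamma_2}N^{(\gamma_2-1)_+}. \tag{7}$$

**Theorem 2.2.** *Let $s_1,s_2\ge0$, $k\ge2$ and $t=\eta k\ge1$.*

*(i) Every $\rho$ satisfies $\mathcal E_2(\rho)\lesssim R(\mathcal N(t))$.*

*(ii) If $\dim H=d$ with $3\le d\le\infty$, then $\sup_\rho\mathcal E_2(\rho)\asymp R(\min\{d,t\})$.*

*(iii) Let $L$ be any positive semi-definite operator of trace one with $c_*^{-1}i^{-1/s_*}\le\lambda_i\le c_*i^{-1/s_*}$ for all $i\ge1$, where $0<s_*<1$. The supremum of $\mathcal E_2(\rho)$ over all $\rho$ with covariance $L$ is $\asymp R(t^{s_*})$.*

*The constants depend only on $\delta,s_1,s_2$, and in (iii) also on $c_*,s_*$.*

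**Analysis under Setting RK-CS.** Since $\gamma_2=\min\{2s_1+2s_2,\,1+2s_1,\,1+2s_2,\,2\}$, the last term of (7) dominates when $\eta$ is fixed.

**Corollary 2.3.** *For fixed $\eta\in(0,2)$ and $k\ge\max\{2,1/\eta\}$, the worst-case value of $\mathcal E_2$ has the following exact order.*

| Distributions | Order |
|---|---|
| all $\rho$, with $\dim H=\infty$ | $k^{-\min\{2s_1+2s_2,\,1\}}$ |
| given covariance with $\lambda_i\asymp i^{-1/s_*}$ | $k^{-\min\{\gamma_2,\ s_*+(1-s_*)\gamma_2\}}$ |
| all $\rho$ in $\mathbb R^d$, $d\ge3$ | $k^{-\gamma_2}\min\{d,k\}^{(\gamma_2-1)_+}$ |

This answers the question of [9]. The rate in (3) holds uniformly over all distributions exactly when $s_1+s_2\le1/2$. Under polynomial eigenvalue decay, the rate improves in each index up to $1/2$, and no further. For example, the integrals of Section 1 are learned with mean squared error $O(k^{-1-(1-s_*)\min\{2s_1,1\}})$, which beats the Monte Carlo rate whenever $s_1>0$.

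The extremal distributions depend on $k$. The saturation is nevertheless visible on one fixed problem.

**Example 2.4.** *Let $e_0,e_1,\dots$ be orthonormal, and let $q_l$, $l\ge1$, be probabilities proportional to $1/(l\log^2(l+1))$. With probability $q_l$, take $\xi=(\pm e_0\pm e_l)/\sqrt2$ with independent fair signs. Then $x^0=x'=e_0$ lies in $L^s(H)$ for every $s>0$. Yet for fixed $\eta$ and $k\ge2$, the weak error is $\gtrsim1/(k\log^2k)$.*

The next theorem goes beyond the mean square.

**Theorem 2.5.** *Let $s_1,s_2\ge0$, $k\ge2$ and $t\ge1$. There is a constant $C$ depending only on $\delta$ such that the following hold.*

*(i) For every $\rho$ and $p\ge2$,*

$$\mathcal E_p(\rho)\le C\,t^{-\gamma_p}\mathcal N(t)^{(\gamma_p-1)_+}. \tag{8}$$

*For fixed $\eta$ and $p$, the suprema of $\mathcal E_p$ over the classes in Theorem 2.2(ii) and (iii) have exact order $t^{-\gamma_p}N^{(\gamma_p-1)_+}$, with $N=\min\{d,t\}$ and $N=t^{s_*}$ respectively.*

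*(ii) Suppose $s=\min\{s_1+s_2,1/2\}>0$ and $0<\varepsilon<1$. For every $\rho$, and $x^0,x'$ as in the definition of $\mathcal E_p$, with probability at least $1-\varepsilon$,*

$$|\langle x',r_{k+1}\rangle|\le C(\varepsilon t)^{-s}.$$

*Conversely, if $\dim H=\infty$ and $1/k\le\varepsilon\le1/4$, there are such $\rho,x^0,x'$ for which $|\langle x',r_{k+1}\rangle|\ge c(\varepsilon k)^{-s}$ with probability at least $c\varepsilon$. Here $c>0$ depends only on $\eta,s_1,s_2$.*

The case $\varepsilon=1/4$ shows that the saturation at $s_1+s_2=1/2$ is not caused only by rare events.

**Analysis under Setting RK-FH.** Because Theorem 2.2 is sharp in $\eta$, it identifies the best constant step-size.

**Corollary 2.6.** *Let $k=m\ge2$.*

*(i) Suppose $\dim H=\infty$ and $s_1+s_2\ge1/2$, and put*

$$\vartheta=\min\left\{\frac{4s_1+4s_2}{1+2s_1+2s_2},\ \frac{1+4\min\{s_1,s_2\}}{1+2\min\{s_1,s_2\}}\right\}.$$

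*The infimum of $\sup_\rho\mathcal E_2(\rho)$ over $\eta\in[1/m,2-\delta]$ has order $m^{-\vartheta}$, and $\eta=m^{1-\vartheta}$ attains this order.*

*(ii) Add to (1) independent centered noise of variance $\sigma^2$, independent of the $\xi_k$. For any $s_1,s_2\ge0$, let $\omega=\frac{2s_1+2s_2}{1+2s_1+2s_2}$ and $\eta=m^{-\omega}$. Then $\mathcal E_2(\rho)\lesssim(1+\sigma^2)m^{-\omega}$.*

Thus small steps help even without noise. For $s_1=s_2=1/2$, a fixed step-size gives the worst-case rate $m^{-1}$, whereas $\eta=m^{-1/3}$ gives $m^{-4/3}$. The rate in (ii) is obtained in [9, Theorem 2.9] only for $s_2>1/4$ and $s_1+s_2>1/2$.

**Discussions on related work.** Recent progress concerns the error along a random measurement, $\mathbb E\langle r_{k+1},Lr_{k+1}\rangle$, which is the subject of the second bound in [9, Theorem 2.2]. After the rates $k^{-1/2}$ of Attia et al. [2] and $k^{-3/4}$ of Dereziński and Dong [6], the optimal bound $O(\|x^0\|^2/t)$ was proved by Dereziński and Dong [7] for $\eta\le1$. Schliserman and Koren [11] extended it to $\eta<2$.

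That bound is the first inequality of Lemma 3.2 below, for which we claim no novelty. It covers $(s_1,s_2)=(0,1/2)$, and with symmetry and interpolation it also yields the upper bound in the first row of Corollary 2.3. The inequality (6), the rates beyond $1/k$, the full dependence on $\eta$ in (7), and the matching lower bounds go beyond these works.

Rates faster than $1/k$ for a random measurement are known under assumptions on the regularity of $\xi$ itself. Following Berthier, Bach and Gaillard [4], Varre, Pillaud-Vivien and Flammarion [15, Theorem 3] obtain $k^{-1-\min\{\alpha,2s_1\}}$ for $0<\alpha<1$ and small enough step-sizes. They assume that $\mathbb E[\|L^{-\alpha/2}\xi\|^2\xi\otimes\xi]$ is dominated by a multiple of $L$. This implies $\lambda_i\lesssim i^{-1/(1-\alpha)}$, but it fails for every distribution whose support is an infinite orthonormal set. For a fixed measurement and $s_1,s_2\ge1/2$, Theorem 2.2 gives the exponent $1+\alpha$ from the eigenvalue decay alone, for every $\eta<2$.

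Expansions in the number of fluctuations were used by Aguech, Moulines and Priouret [1] and by Bach and Moulines [3]. The splitting $Q=W+V$ below appears in [9, 15]. The passage from $p=2$ to $p>2$ uses Stein's interpolation method [12]. We do not optimize numerical constants or their dependence on $\delta$.

## 3 Upper Bounds in the Noise-free Setting

Write $B\preceq B'$ if $B'-B$ is positive semi-definite. Put $P=\xi\otimes\xi$, $P_k=\xi_k\otimes\xi_k$ and $\Pi_k=(I-\eta P_k)\cdots(I-\eta P_1)$. Then $r_{k+1}=-\Pi_kx^0$ and $\|\Pi_k\|\le1$. With $A=I-\eta L$, define for bounded operators $B$

$$Q(B)=\mathbb E[(I-\eta P)B(I-\eta P)],\qquad W(B)=ABA,\qquad V(B)=\eta^2\mathbb E[(P-L)B(P-L)].$$

Since $\mathbb EP=L$, we have $Q=W+V$.

Write $[B,B']=\mathrm{Tr}(BB')$ when one factor is of trace class. This pairing is monotone in either argument when the other is positive semi-definite. The three maps above preserve the trace class. They are *positive*, meaning that they preserve $\preceq$. They are also *symmetric*, meaning that $[B,Z(B')]=[Z(B),B']$ for $Z=Q,W,V$.

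Note that $\delta\eta\le1$ and

$$(1-\eta\lambda)^2\le1-\delta\eta\lambda\le e^{-\delta\eta\lambda},\qquad0\le\lambda\le1. \tag{9}$$

We also have $I-Q(I)=\eta(2-\eta)L\succeq\delta\eta L$. Direct calculation and telescoping give

$$V(I)=\eta^2(L-L^2)\preceq\eta^2L,\qquad\sum_{j=0}^nQ^j(L)\preceq\frac1{\delta\eta}I. \tag{10}$$

Until the end of the proof of Theorem 2.1, implied constants depend only on $\delta$, and on $M$ where it occurs. The first lemma dominates a whole range of powers of $W$ by a single map.

**Lemma 3.1.** *For integers $n,r\ge1$ there is a positive symmetric map $D_{n,r}$ such that $W^j(B)\preceq D_{n,r}(B)$ whenever $B\succeq0$ and $\lfloor n/r\rfloor\le j\le n$. For every $M\ge1$,*

$$D_{n,r}(L)\preceq C_{\delta,M}\,r^{M+1}L(I+n\eta L)^{-M}. \tag{11}$$

*Proof.* Let $T=\lfloor n/r\rfloor$ and

$$D_{n,r}(B)=2A^TBA^T+2n\eta^2\sum_{l=T}^{n-1}LA^lBA^lL,$$

where $A^T$ is the $T$-th power of $A$. For $T\le j\le n$ we have $A^j=A^T-\eta\sum_{l=T}^{j-1}LA^l$. Hence for $x\in H$,

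$$\|B^{1/2}A^jx\|^2\le2\|B^{1/2}A^Tx\|^2+2n\eta^2\sum_{l=T}^{n-1}\|B^{1/2}LA^lx\|^2,$$

which is the first claim.

Next, $D_{n,r}(L)$ is a function of $L$. Put $z=n\eta\lambda$. By (9) and $T\ge n/r-1$, the value of this function at $\lambda$ is at most

$$2\lambda(1+z/\delta)e^{-\delta\eta\lambda T}\le2e\lambda(1+z/\delta)e^{-\delta z/r}.$$

Since $e^{-\delta z/r}\lesssim(1+z/r)^{-M-1}\le r^{M+1}(1+z)^{-M-1}$, we get (11). □

**Lemma 3.2.** *For $n\ge1$,*

$$\|Q^n(L)\|\lesssim\frac1{n\eta},\qquad[L,Q^n(L)]\lesssim\mathrm{Tr}\left(L^2(I+n\eta L)^{-4}\right). \tag{12}$$

*Proof.* Let $G=\sum_{j=0}^nW^j$ and $\theta=\eta/2\le1-\delta/2$. By (9), $G(L)\preceq(\delta\eta)^{-1}I$. For $0<\lambda\le1$,

$$\eta^2\lambda(1-\lambda)\sum_{j\ge0}(1-\eta\lambda)^{2j}=\frac{\eta(1-\lambda)}{2-\eta\lambda}\le\theta.$$

So $GV(I)\preceq\theta I$. Using $(VG)^l=V(GV)^{l-1}G$ for $l\ge1$, and (10), we obtain

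$$(GV)^l(I)\preceq\theta^lI,\qquad(VG)^l(L)\preceq\frac2\delta\theta^lL,\qquad l\ge0. \tag{13}$$

Expand $(W+V)^n$ into the words $W^{j_1}VW^{j_2}\cdots VW^{j_r}$, where $1\le r\le n+1$ and $j_1+\dots+j_r=n-r+1$. Each word has an exponent $j_l\ge\lceil(n-r+1)/r\rceil=\lfloor n/r\rfloor$. For fixed $r$ and $l$, the other exponents determine $j_l$. We may therefore replace $W^{j_l}$ by $D_{n,r}$ and sum the other exponents freely over $0,\dots,n$. By positivity and (13),

$$Q^n(L)\preceq\sum_{r=1}^{n+1}\sum_{l=1}^r(GV)^{l-1}D_{n,r}(VG)^{r-l}(L)\preceq\frac2\delta\sum_{r=1}^{n+1}\sum_{l=1}^r\theta^{r-l}(GV)^{l-1}D_{n,r}(L).$$

For $B\succeq0$, (13) also gives

$$\|(GV)^{l-1}(B)\|\le\theta^{l-1}\|B\|,\qquad[L,(GV)^{l-1}(B)]=[(VG)^{l-1}(L),B]\le\frac2\delta\theta^{l-1}[L,B].$$

Apply these to $B=D_{n,r}(L)$, and use (11) with $M=4$. Both bounds follow because $\sum_rr^6\theta^{r-1}\lesssim1$. □

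*Proof of Theorem 2.1.* Put $X_u=(A^ux^0)\otimes(A^ux^0)$ and $Y_v=(A^vx')\otimes(A^vx')$. By independence, the weak error equals $[Y_0,Q^k(X_0)]$. Define the positive symmetric maps $Z_0=V$ and $Z_n=VQ^{n-1}V$ for $n\ge1$. Grouping the words of $(W+V)^k$ by their first and last letters $V$ gives

$$\mathbb E[\langle x',r_{k+1}\rangle^2]=\langle x',A^kx^0\rangle^2+\sum_{\substack{u,v,n\ge0\\u+v+n=k-1}}[Y_v,Z_n(X_u)]. \tag{14}$$

We use two elementary facts. First, $y\otimes y\preceq\|y\|^2I$. So for a positive symmetric map $Z$ and a trace class operator $B\succeq0$,

$$[y\otimes y,Z(B)]=[B,Z(y\otimes y)]\le\|y\|^2[B,Z(I)]. \tag{15}$$

Second, for real $N\ge1$ and $\lambda\in[0,1]$,

$$\sum_{0\le u\le k/N-1}e^{-\delta\eta\lambda u/2}\lesssim\min\left\{\frac kN,\frac1{\eta\lambda}\right\}\lesssim\frac k{\max\{N,1+t\lambda\}}. \tag{16}$$

Let $T=\lfloor k/3\rfloor$. The terms of the sum in (14) are nonnegative, and we cover them by three cases.

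*Case 1: $u\ge T$ or $v\ge T$.* Let $\bar Z=\sum_{n<k}Z_n$. By (10), $\bar Z(I)\preceq(1+\eta/\delta)\eta^2L$. For $u\ge T$ we have $X_u\preceq D_{k,3}(X_0)$. By (15), the terms with $u\ge T$ sum to at most

$$\sum_{v<k}[Y_v,\bar ZD_{k,3}(X_0)]\lesssim\eta^2\langle x^0,D_{k,3}(L)x^0\rangle\sum_{v<k}\|A^vx'\|^2.$$

Use (11) with $M+2$ in place of $M$, together with (9) and (16) with $N=1$. The last expression is then

$$\lesssim\eta^2\sum_{i,j}\alpha_i\beta_j\frac{\lambda_i}{w_i^{M+2}}\,\frac k{w_j}\le\eta\sum_{i,j}\frac{\alpha_i\beta_j}{w_i^{M+1}w_j}.$$

The terms with $v\ge T$ are handled by exchanging $x^0$ and $x'$.

For the remaining terms, $u,v\le T-1$, so $n-1\ge k/3$. Write $N=\mathcal N(t)$ and $h=k/N$. By (10),

$$Z_n(I)\preceq\eta^4\|Q^{n-1}(L)\|\,L,\qquad\mathrm{Tr}\,Z_n(I)=[V(I),Q^{n-1}V(I)]\le\eta^4[L,Q^{n-1}(L)].$$

Lemma 3.2 therefore gives

$$Z_n(I)\preceq C\eta^4t^{-1}L,\qquad\|Z_n(I)\|\le C\eta^4t^{-2}N. \tag{17}$$

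It suffices to bound the remaining terms by a multiple of $\eta^2\sum_{i,j}\alpha_i\beta_j\Lambda_{ij}$, where

$$\Lambda_{ij}=\frac{\min\{w_i,w_j,N\}}{w_iw_j}=\min\left\{\frac1{w_i},\frac1{w_j},\frac N{w_iw_j}\right\}.$$

*Case 2: $u,v<T$ and $\max\{u,v\}\le h-1$.* By (15) and the second bound in (17), each term is $\lesssim\eta^4t^{-2}N\|A^ux^0\|^2\|A^vx'\|^2$. By (9) and (16), their sum is

$$\lesssim\eta^2\sum_{i,j}\frac{\alpha_i\beta_jN}{\max\{N,w_i\}\max\{N,w_j\}}\le\eta^2\sum_{i,j}\alpha_i\beta_j\Lambda_{ij}.$$

*Case 3: $u,v<T$ and $\max\{u,v\}>h-1$.* By symmetry, consider the terms with $v\ge u$. For these, $v\ge(u+h-1)/2$. By (15) and the first bound in (17), each term is

$$\lesssim\eta^4t^{-1}\|A^ux^0\|^2\langle A^vx',LA^vx'\rangle\le\eta^4t^{-1}\sum_{i,j}\alpha_i\beta_j\,e^{-\delta\eta\lambda_iu}\,\lambda_je^{-\delta\eta\lambda_jv}.$$

The sum of $\lambda_je^{-\delta\eta\lambda_jv}$ over $v\ge(u+h-1)/2$ is $\lesssim\eta^{-1}e^{-\delta\eta\lambda_j(u+h)/2}$. Now sum over $u<k$, using (16) with $\lambda=\max\{\lambda_i,\lambda_j\}$ and with $1$ in place of $N$. The total is

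$$\lesssim\eta^2\sum_{i,j}\alpha_i\beta_j\frac{e^{-\delta t\lambda_j/(2N)}}{\max\{w_i,w_j\}}.$$

Finally, $e^{-\delta t\lambda_j/(2N)}\lesssim N/(N+t\lambda_j)\le\min\{1,N/w_j\}$. So the last fraction is $\lesssim\Lambda_{ij}$, and (6) follows. □

*Proof of the upper bounds in Theorem 2.2.* Put $a=2s_1$, $b=2s_2$, $\bar a=\min\{a,1\}$ and $\bar b=\min\{b,1\}$. Apply (6) with $M=\max\{1,a,b\}$. Its first term is at most $\sup_\lambda\lambda^{a+b}e^{-\delta t\lambda}\lesssim t^{-a-b}$.

We have $\alpha_i=\lambda_i^a\langle g,\phi_i\rangle^2$ and $\beta_j=\lambda_j^b\langle g',\phi_j\rangle^2$. It is therefore enough to bound the coefficients in (6), multiplied by $\lambda_i^a\lambda_j^b$, uniformly in $i,j$. We use $\lambda_i\le\min\{1,w_i/t\}$.

If $w_i\le w_j$, the first coefficient contributes

$$\eta\,\frac{\lambda_i^a}{w_i^{M+1}}\,\frac{\lambda_j^b}{w_j}\le\eta t^{-a-\bar b}\le2t^{-a-b}+\eta t^{-1-\min\{a,b\}}.$$

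The case $w_j\le w_i$ is symmetric. With $w=\min\{w_i,w_j,\mathcal N(t)\}\ge1$, the second coefficient contributes at most

$$\eta^2t^{-\bar a-\bar b}w_i^{\bar a-1}w_j^{\bar b-1}w\le\eta^2t^{-\gamma_2}w^{\gamma_2-1}\le\eta^2t^{-\gamma_2}\mathcal N(t)^{(\gamma_2-1)_+}.$$

This proves (i), and (5) gives the upper bounds in (ii) and (iii). When $a,b\le1$, the constant in (i) depends only on $\delta$. □

*Proof of the upper bounds in Theorem 2.5.* Since $\|L\|\le1$, for (8) we may assume $s_1,s_2\le1/p$. The case $p=2$ has just been proved, so let $\theta=2/p<1$.

We use the following form of the three lines theorem [8, Lemma 1.3.8]. There are probability measures $\nu_0,\nu_1$ on $\mathbb R$, depending only on $\theta$, such that

$$\log|f(\theta)|\le(1-\theta)\int\log|f(\mathrm iy)|\,d\nu_0(y)+\theta\int\log|f(1+\mathrm iy)|\,d\nu_1(y)$$

whenever $f$ is bounded and continuous on $0\le\mathrm{Re}\,z\le1$ and analytic inside.

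By density, let $g,g'$ be finite combinations of eigenvectors. Extend the inner product complex-bilinearly and set

$$f(z)=\langle L^{zps_2/2}g',\ \Pi_kL^{zps_1/2}g\rangle.$$

Here $L^{zs}$ vanishes on $\ker L$ if $s>0$, and is the identity if $s=0$. Then $|f(\mathrm iy)|\le1$, so Jensen's inequality gives $|f(\theta)|^p\le\int|f(1+\mathrm iy)|^2d\nu_1(y)$.

Split $L^{\mathrm iyps_1/2}g$ and $L^{\mathrm iyps_2/2}g'$ into real and imaginary parts. The triangle inequality shows that $\mathbb E|f(1+\mathrm iy)|^2$ is at most four times the value of $\mathcal E_2(\rho)$ for the indices $(ps_1/2,ps_2/2)$. The case $p=2$ now gives (8).

For (ii), take $p=1/s$. Then $\gamma_p\ge1$, and (8) with $\mathcal N(t)\le2t$ gives $\mathcal E_p(\rho)\le2C/t$. Markov's inequality gives the confidence bound. □

## 4 Matching Lower Bounds

Write $E(m,n)=\mathbb E|\langle\phi_n,\Pi_k\phi_m\rangle|^p$ for $p\ge2$. The distributions below move the error from $\phi_i$ into slowly decaying directions at the start of the iteration, and from there to $\phi_j$ at the end.

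**Lemma 4.1.** *Let $k\ge2$, and let $L$ be positive semi-definite with trace one. Let $i,j$ be indices, possibly equal, and let $S$ be a nonempty finite set of other indices. Suppose $q>0$ satisfies*

$$q\le\lambda_l\le\frac1{4t}\quad(l\in S),\qquad|S|q\le\min\{\lambda_i,\lambda_j\}.$$

*Then some $\rho$ with covariance $L$ satisfies, for all $l\in S$,*

$$E(l,l)\gtrsim1,\qquad E(i,l),\ E(l,i)\gtrsim\frac{\eta^{p-1}tq}{w_i},\qquad E(i,j)\gtrsim\frac{\eta^{2p-2}(tq)^2|S|}{w_iw_j}. \tag{18}$$

*The constants depend only on $p$.*

*Proof.* The sets $\{i,j,l\}$, $l\in S$, have a common size $\nu\in\{2,3\}$. For each $l\in S$, with probability $\nu q$, take

$$\xi=\nu^{-1/2}\sum_{m\in\{i,j,l\}}\pm\phi_m$$

with independent fair signs. This contributes $q\sum_{m\in\{i,j,l\}}\phi_m\otimes\phi_m$ to the covariance. By assumption, the total contribution along each $\phi_m$ is at most $\lambda_m$. Assign the remaining part of $\lambda_m$ as the probability of $\xi=\pm\phi_m$. The resulting measure has covariance $L$ and total mass $\mathrm{Tr}\,L=1$.

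We can write $\xi=\sum_m\epsilon_m\zeta_m\phi_m$, where the $\epsilon_m$ are independent fair signs, independent of the $\zeta_m\ge0$. For a fixed $z=\sum_mz_m\phi_m$,

$$\epsilon_n\langle\phi_n,(I-\eta P)z\rangle=\sum_m\epsilon_m(\mathbf 1_{m=n}-\eta\zeta_m\zeta_n)z_m.$$

Since $p\ge2$, any coefficients $c_m$ satisfy $\mathbb E|\sum_m\epsilon_mc_m|^p\ge(\sum_mc_m^2)^{p/2}\ge\sum_m|c_m|^p$. Conditioning on the past and on $\zeta$, and using induction on $k$, we get

$$E(m,n)\ge(\Gamma^k)_{mn},\qquad\text{where }\Gamma_{mn}=\mathbb E|\mathbf 1_{m=n}-\eta\zeta_m\zeta_n|^p. \tag{19}$$

The matrix $\Gamma$ is symmetric with nonnegative entries, and $\Gamma_{il}=\Gamma_{jl}\ge3^{1-p}\eta^pq$ for $l\in S$. Jensen's inequality gives $\Gamma_{mm}\ge|1-\eta\lambda_m|^p$. Hence $(\Gamma_{mm})^u\ge(3/4)^p$ whenever $u\eta\lambda_m\le1/4$. This condition holds for $u\le k$ if $m\in S$, and for $u\le k/(4w_m)$ for every $m$.

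Expand $(\Gamma^k)_{ij}$ as a sum over paths. Keep those that stay at $i$ for $u\le k/(4w_i)$ steps, jump to some $l\in S$, stay there, jump to $j$, and stay at $j$ for the last $v\le k/(4w_j)$ steps. These paths exist because $u+v\le2\lfloor k/4\rfloor\le k-2$. There are at least $|S|k^2/(16w_iw_j)$ of them, each of weight $\gtrsim(\eta^pq)^2$. This proves the third bound in (18). The analogous paths with one jump prove the second, and the constant path proves the first. □

*Proof of the lower bounds in Theorems 2.2 and 2.5(i).* In both classes we find a constant $\kappa>0$, a set $S$ of $N$ indices, and an index $m$, with $1,m\notin S$ and

$$\lambda_1\ge\kappa,\qquad\kappa\le t\lambda_l\le\tfrac14\quad(l\in S),\qquad\kappa N\le t\lambda_m\le N/\kappa. \tag{20}$$

For Theorem 2.2(ii), take $N=\min\{d-2,\lfloor t\rfloor\}\asymp\min\{d,t\}$. Let the positive eigenvalues of $L$ be $1-N/(2t)$, $N/(4t)$, and $N$ copies of $1/(4t)$. Then (20) holds with $m=2$ and $\kappa=1/4$.

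For Theorem 2.2(iii), take $N=\lceil(4c_*t)^{s_*}\rceil\asymp t^{s_*}$, $S=\{N+1,\dots,2N\}$ and $m=\lceil N^{1-s_*}\rceil$. For $l\in S$ we have $1/t\lesssim\lambda_l\le1/(4t)$. Also $\lambda_m\asymp N^{1-1/s_*}\asymp N/t$. So (20) holds with $\kappa$ depending only on $c_*$ and $s_*$.

Put $a=ps_1$, $b=ps_2$ and $q=\kappa/t$. Testing on eigenvectors gives $\mathcal E_p(\rho)\ge\lambda_n^a\lambda_{n'}^bE(n,n')$ for all $n,n'$. Lemma 4.1 with $i=j=1$ therefore gives the lower bounds $t^{-a-b}$ and $\eta^{p-1}t^{-1-\min\{a,b\}}$, up to constants.

Next choose $i=1$ if $a\ge1$, and $i=m$ otherwise. In either case, (20) gives

$$\lambda_i^a/w_i\gtrsim t^{-\min\{a,1\}}N^{\min\{a,1\}-1}.$$

Choose $j$ from $b$ in the same way, and apply the third bound in (18). Altogether, in either class,

$$\sup_\rho\mathcal E_p(\rho)\gtrsim t^{-a-b}+\eta^{p-1}t^{-1-\min\{a,b\}}+\eta^{2p-2}t^{-\gamma_p}N^{\gamma_p-1}. \tag{21}$$

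If $\gamma_p<1$, then $\gamma_p=a+b$, so the first term allows us to replace $N^{\gamma_p-1}$ by $N^{(\gamma_p-1)_+}$. For $p=2$, the right side of (21) is then comparable to $R(N)$. For fixed $\eta$ and general $p$, it gives the lower bound in Theorem 2.5(i). □

**Remark 4.2.** The weights in (6) are also sharp individually. In the setting of Theorem 2.2(iii), let $\lambda_i,\lambda_j\ge1/t$. Apply Lemma 4.1 with $q=\kappa/t$ to a subset of $S$ of size $\min\{N,\lfloor t\lambda_i\rfloor,\lfloor t\lambda_j\rfloor\}$. For $x^0=\phi_i$ and $x'=\phi_j$, the weak error is then $\gtrsim\eta^2\min\{w_i,w_j,\mathcal N(t)\}/(w_iw_j)$. For fixed $\eta$, this matches the whole right side of (6).

## Appendix

### A Some Technical Proofs

*Proof of the claims in Example 2.4.* We have $Le_0=e_0/2$ and $Le_l=q_le_l/2$, so $e_0\in L^s(H)$ for all $s$. Inequality (19) used only the independent signs, so it applies with $p=2$ and $\Gamma_{0l}=\eta^2q_l/4$.

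Keep the paths that leave $0$ at the first step, stay at an index $l$ with $tq_l\le1/2$, and return at the last step. For a suitable $C$, these indices include all $l\ge Ck/\log^2k$. The weak error is therefore

$$\gtrsim\sum_{l\ge Ck/\log^2k}q_l^2\gtrsim\frac1{k\log^2k}.\qquad\square$$

*Proof of the lower bound in Theorem 2.5(ii).* Let $J=\lceil1/\varepsilon\rceil$. Take $D=1$ if $s_1+s_2\le1/2$, and $D=\lfloor k/J\rfloor$ otherwise. Then $N=JD$ lies in $[4,k]$. Choose an orthonormal system consisting of $e$, $e'$, and $J$ blocks of $D$ vectors each.

With probability $1-N/k$, let $\xi=e'$. Otherwise, call the step *active*, choose a block uniformly, and let $\xi=(e+\chi)/\sqrt2$. Here $\chi$ has independent fair coordinates $\pm D^{-1/2}$ in the chosen block and is zero elsewhere. Then $Le=\frac N{2k}e$, and only active steps affect $\Pi_ke$.

The number $n$ of active steps has mean $N$ and variance at most $N$. By Chebyshev's inequality, $2\le n\le2N$ with probability at least $1-N/(N-1)^2>1/2$. Condition on such an $n$ and on the first active vector $\chi_1$. Let $z$ be the image of $e$ after $n-1$ active steps. On the blocks, the covariance of an active step is $I/(2N)$. Hence

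$$|\mathbb E\langle z,\chi_1\rangle|=\frac\eta2\left(1-\frac\eta{2N}\right)^{n-2}\ge\frac\eta2\left(1-\frac\eta2\right)^2=:2c_0.$$

Since $\|z\|\le1$, with probability at least $c_0$ the component of $z$ in the block of $\chi_1$ has norm at least $c_0$.

Independently, the last active step chooses this block with probability $1/J$. On these events, given $z$, the sum of random signs $U=\langle\chi_n,z\rangle$ satisfies $\mathbb EU^2\ge c_0^2/D$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $|U|\ge c_0/(2\sqrt D)$ with probability at least $3/16$. Moreover, $U$ is symmetric and

$$\langle e,\Pi_ke\rangle=(1-\eta/2)\langle e,z\rangle-\eta U/2.$$

It follows that $|\langle e,\Pi_ke\rangle|\ge\eta c_0/(4\sqrt D)$ with probability at least $3c_0/(64J)\gtrsim\varepsilon$.

Take $x^0=L^{s_1}e$ and $x'=L^{s_2}e$. On this event, $|\langle x',r_{k+1}\rangle|\gtrsim(N/k)^{s_1+s_2}D^{-1/2}$. If $s_1+s_2\le1/2$, then $D=1$ and $N\ge1/\varepsilon$. Otherwise $N\ge k/2$ and $D\le\varepsilon k$. In both cases the bound is $\gtrsim(\varepsilon k)^{-s}$. □

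*Proof of Corollary 2.6.* (i) Here $\gamma_2\ge1$, so Theorem 2.2(ii) with $\eta=t/m$ gives

$$\sup_\rho\mathcal E_2(\rho)\asymp\max\left\{t^{-2s_1-2s_2},\ m^{-1}t^{-2\min\{s_1,s_2\}}\right\}+m^{-2}t.$$

The first summand is nonincreasing in $t$ and the second is increasing. Both equal $m^{-\vartheta}$ at $t=m^{2-\vartheta}\in[1,m]$.

(ii) With noise, $\mathcal R_k=\mathbb E[r_k\otimes r_k]$ satisfies $\mathcal R_{k+1}=Q(\mathcal R_k)+\sigma^2\eta^2L$; see [9, (37)]. By (10) with $\delta=1$, the noise adds at most $\sigma^2\eta\|x'\|^2$ to the weak error. By Theorem 2.2(i) and $\mathcal N(t)\le2t$, the noise-free part is $\lesssim t^{-2s_1-2s_2}+\eta$. For $\eta=m^{-\omega}$, both of these terms equal $m^{-\omega}$. □
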